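\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\TxM}{\mathrm T_x\mathcal M}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bO}{\mathbf\Omega}

\title{An Elementary Proof of the Nystr\"om Error Bound on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
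\maketitle

\begin{abstract}
The Riemannian Nystr\"om approximation replaces a positive semidefinite
operator on a tangent space by a low-rank one built from a random sketch.
Nie, Gao, Han, Jawanpuria, Mishra, and Wen bounded its expected
operator-norm error under Haar--Grassmann sketching. Their argument builds on
the Euclidean analysis, which needs a Gaussian comparison inequality and a tail
bound for the smallest singular value of a Gaussian matrix. We give a short,
self-contained proof that needs neither. One part of the sketch makes the trace
of the error small. The other part turns a small trace into a smaller operator
norm, as we show by evaluating one Gaussian integral in two orders. The
resulting bound implies the original theorem, has one term instead of two and a
smaller constant, and does not involve the radial factor of the sketch.
\end{abstract}

\section{Introduction}

Covariance operators and Hessians of geodesically convex functions are basic
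objects in computations on a $d$-dimensional Riemannian manifold
$(\mathcal M,g)$. Both are self-adjoint positive semidefinite (PSD) operators
\[
\mathcal H_x:\TxM\to\TxM,\qquad x\in\mathcal M,
\]
and both are expensive to form when $d$ is large. Nie et al.~\cite{Nie}
approximate such an operator by its Riemannian Nystr\"om approximation
$\mathcal H_{x,B,\Xi}$, which has rank at most $\ell$. Let
$\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\mathcal H_x$. Their
main result \cite[Theorem~2.12]{Nie} states that, for $\ell\ge4$ and under the
Haar--Grassmann sketching condition,
\begin{equation}\label{eq:target}
\E\big[\|\mathcal H_x-\mathcal H_{x,B,\Xi}\|_{\op}\big]
\le\min_{2\le p\le\ell-2}\bigg\{
\Big(1+2\rho_{\mathrm{HS}}\tfrac{\ell-p}{p-1}\Big)\lambda_{\ell-p+1}
+2C_0\rho_{\op}\tfrac{\ell}{p^2-1}\sum_{j>\ell-p}\lambda_j\bigg\}.
\end{equation}
Here $\rho_{\mathrm{HS}}$ and $\rho_{\op}$ are inverse moments of the sketch,
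recalled in~\eqref{eq:rho}, and $C_0$ is a universal constant, for which their
proof gives $3\e^2+1$.

The Euclidean prototype of~\eqref{eq:target} is due to Frangella, Tropp, and
Udell \cite[Proposition~2.2]{FTU}. It concerns a Gaussian sketch and has $1$ and
$\e^2$ in place of $\rho_{\mathrm{HS}}$ and $C_0\rho_{\op}$. Since a Nystr\"om
approximation depends on the sketch only through its range
\cite[Lemma~2.1]{FTU}, one can deduce~\eqref{eq:target} from this prototype, but
doing so leaves all of the difficulty in the Gaussian case. The analysis of that
case follows Halko, Martinsson, and Tropp~\cite{HMT}. A deterministic
perturbation bound reduces the error to the norm of a product
$\mathbf\Sigma\mathbf G_2\mathbf G_1^\dagger$, where $\mathbf G_1,\mathbf G_2$
are independent Gaussian matrices. Chevet's inequality, a consequence of
Gaussian comparison, removes $\mathbf G_2$. It remains to estimate two norms of
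$\mathbf G_1^\dagger$, and the operator norm requires the tail bound of Chen and
Dongarra~\cite{CD}, derived from the joint density of the Wishart eigenvalues.

Later treatments keep this structure. Tropp and Webber~\cite{TW} streamline the
deterministic step with parallel sums and then estimate the same kind of
product. In the closely related problem of random sections of ellipsoids
\cite{HKNPU}, the recent upper bound of Gu\'edon et al.~\cite{GLTV} also combines
the Chevet--Gordon inequality with a smallest singular value estimate. This
raises the question of whether~\eqref{eq:target}, including its factor
$\ell/(p^2-1)$, can be proved without any of these tools.

\subsection{Main contributions}
We give such a proof. Assuming only that the range $\Xi$ of the sketch is
Haar-uniform, we show that
\begin{equation}\label{eq:main}
\E\big[\|\mathcal H_x-\mathcal H_{x,B,\Xi}\|_{\op}\big]
\le\min_{2\le p\le\ell}\ \frac{4\e\,\ell}{p^2-1}\sum_{j>\ell-p}\lambda_j;
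\end{equation}
see Theorem~\ref{thm:main}. This yields~\eqref{eq:target} with $C_0=2\e$, even
after its first term is deleted. As $4\e<2\e^2$, it also yields the Gaussian
bound of~\cite{FTU}. The order of magnitude in~\eqref{eq:main} is not new; our
main contribution is the proof.

We apply the sketch in two stages. The first $\ell-p/2$ or so vectors leave an
error whose expected trace is at most about $2\ell/p$ times the tail sum
in~\eqref{eq:main}. This is the classical and easy trace bound
of~\cite{HMT}, which we reprove in Lemma~\ref{lem:trace}. The remaining $p/2$ or
so vectors act on that error, and leave an expected operator norm of at most
about $2\e/p$ times its trace (Lemma~\ref{lem:norm}). The product of the two
factors gives~\eqref{eq:main}. Apart from linear algebra, we use only convexity,
H\"older's inequality, and three one-dimensional integrals.

The plan of controlling first the trace and then the operator norm appears in
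the analysis of randomly pivoted Cholesky by Epperly~\cite{Epp} and in its
extension by Fang et al.~\cite{Fang}. The sampling there is adaptive, and the
sample sizes carry logarithmic factors. The ingredient that we have not found
elsewhere is the proof of Lemma~\ref{lem:norm}; its relatives in convex geometry
are discussed in Remark~\ref{rem:geometry}.

\subsection{Organization}
Section~\ref{sec:residual} recalls the approximation and describes its residual
by a minimization formula. Section~\ref{sec:errors} proves the error bound,
first for Gaussian and then for Haar--Grassmann sketching.
Section~\ref{sec:conclusion} ends with a question about the constant.

\subsection{Notation}
Adjoints, orthogonal projections $\Pi_V$, the Loewner order $\preceq$, and the
operator norm $\|\cdot\|_{\op}$ on $\TxM$ all refer to the inner product
$\langle\cdot,\cdot\rangle_x$ given by $g$. The symbol $\dagger$ stands for the
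Moore--Penrose pseudoinverse. Matrices are written in bold, $\|\cdot\|$ is the
Euclidean norm, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$. A
standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. Covariance
matrices may be singular. A random $\ell$-dimensional subspace of $\TxM$ is
Haar-uniform if it follows the unique law invariant under all linear isometries
of $\TxM$.

\section{Riemannian Nystr\"om residual and its properties}\label{sec:residual}
This section is deterministic. It fixes the setting of~\cite{Nie} and records
why a sketch can be applied in stages.

\subsection{Riemannian Nystr\"om approximation}
A sketch consists of two $\ell$-dimensional subspaces $B,\Xi\subset\TxM$ and a
linear bijection $\mathcal F:B\to\Xi$. Its sketching operator is
$\mathcal P=\mathcal P_{x,B,\Xi}:=\mathcal F\Pi_B$, whose range is $\Xi$.

\begin{definition}[{\cite[Definition~2.1]{Nie}}]
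The Riemannian Nystr\"om approximation associated with this sketch is
\[
\mathcal H_{x,B,\Xi}:=\mathcal H_x\mathcal P\,
(\mathcal P^*\mathcal H_x\mathcal P)^\dagger\,\mathcal P^*\mathcal H_x .
\]
\end{definition}

\subsection{Basic properties}
For a self-adjoint PSD operator $\mathcal A$ on $\TxM$ and any subspace $\Xi$,
define the residual
\[
\mathcal A/\Xi:=\mathcal A^{1/2}(\mathrm{Id}_x-\Pi_Z)\mathcal A^{1/2},
\qquad Z:=\mathcal A^{1/2}\Xi .
\]
This is a Schur complement, or shorted operator, and the properties below are
classical~\cite{AT}.

\begin{proposition}\label{prop:basic}
The residual has the following properties.
\begin{enumerate}
\item[\textup{(i)}] $\mathcal H_x-\mathcal H_{x,B,\Xi}=\mathcal H_x/\Xi$.
\item[\textup{(ii)}] The operator $\mathcal A/\Xi$ vanishes on $\Xi$, satisfies
$0\preceq\mathcal A/\Xi\preceq\mathcal A$, and
\begin{equation}\label{eq:min}
\langle u,(\mathcal A/\Xi)[u]\rangle_x
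=\min_{\xi\in\Xi}\,\langle u-\xi,\mathcal A[u-\xi]\rangle_x
\quad\text{for all }u\in\TxM .
\end{equation}
\item[\textup{(iii)}] $(\mathcal A/\Xi_1)/\Xi_2=\mathcal A/(\Xi_1+\Xi_2)$ for
all subspaces $\Xi_1,\Xi_2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $\mathcal Z:=\mathcal H_x^{1/2}\mathcal P$, the operator
$\mathcal Z(\mathcal Z^*\mathcal Z)^\dagger\mathcal Z^*$ is the orthogonal
projection onto $\range(\mathcal Z)=\mathcal H_x^{1/2}\Xi$. Multiply it by
$\mathcal H_x^{1/2}$ on both sides.

(ii) The first two claims hold because $\mathrm{Id}_x-\Pi_Z$ is an orthogonal
projection that annihilates $Z$. Both sides of~\eqref{eq:min} equal the squared
distance from $\mathcal A^{1/2}[u]$ to $Z$.

(iii) By~\eqref{eq:min}, the quadratic form of either operator at $u$ is the
minimum of $\langle u-\xi_1-\xi_2,\mathcal A[u-\xi_1-\xi_2]\rangle_x$ over
$\xi_1\in\Xi_1$ and $\xi_2\in\Xi_2$.
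\end{proof}

\section{Approximation errors}\label{sec:errors}
This section proves the two estimates described in the introduction and combines
them. We identify $\TxM$ with $\mathbb R^d$ through an orthonormal eigenbasis of
$\mathcal H_x$, so that $\mathcal H_x$ becomes
$\bH=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. We abbreviate
$\bA/\range(\bO)$ to $\bA/\bO$.

\paragraph{Gaussian sketching.}
The first lemma is the Nystr\"om form of \cite[Theorem~10.5]{HMT}. We carry out
that argument one diagonal entry at a time, using distances between rows as in
the negative second moment identity of~\cite{TV}.

\begin{lemma}\label{lem:trace}
Let $0\le r\le d$ and $s\ge1$ be integers, and let
$\bO\in\mathbb R^{d\times(r+s+1)}$ be standard Gaussian. Then
\[
\E\big[\tr(\bH/\bO)\big]\le\frac{r+s}{s}\sum_{j>r}\lambda_j .
\]
\end{lemma}

\begin{proof}
Let $\omega_1,\dots,\omega_d\in\mathbb R^{r+s+1}$ be the rows of $\bO$. Fix
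$i\le r$, and let $v$ be the component of $\omega_i$ orthogonal to the $r-1$
vectors $\omega_j$ with $j\le r$, $j\ne i$. Conditioning on these vectors shows
that $\|v\|^2$ is chi-squared with $s+2$ degrees of freedom, so
$\E[\|v\|^{-2}]=1/s$.

Consider $\xi:=\bO v/\|v\|^2\in\range(\bO)$, with coordinates
$\xi_j=\langle\omega_j,v\rangle/\|v\|^2$. Its first $r$ coordinates agree with
those of $e_i$. For $j>r$, the row $\omega_j$ is independent of $v$, and hence
$\E[\xi_j^2]=\E[\|v\|^{-2}]=1/s$. Testing~\eqref{eq:min} with $u=e_i$ and this
$\xi$ gives
\[
\E\big[(\bH/\bO)_{ii}\big]\le\sum_{j>r}\lambda_j\,\E[\xi_j^2]
=\frac1s\sum_{j>r}\lambda_j,\qquad i\le r.
\]
For $i>r$ we have $(\bH/\bO)_{ii}\le\lambda_i$, since $\bH/\bO\preceq\bH$. Now
sum over $i$.
\end{proof}

The second lemma passes from the trace to the operator norm. The idea is that a
large residual provides a long direction along which a vector
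$y\sim\mathcal N(0,\bA)$ can move without changing $\bO^\top y$. On the other
hand, $y$ is independent of $\bO$, so it is rarely long when $\bO^\top y$ is
short.

\begin{lemma}\label{lem:norm}
Let $\bA\in\mathbb R^{d\times d}$ be symmetric PSD, let $m\ge1$ be an integer,
and let $\bO\in\mathbb R^{d\times(2m-2)}$ be standard Gaussian. Then
\[
\E\big[\|\bA/\bO\|_{\op}\big]\le\frac{\e}{2m}\tr\bA .
\]
\end{lemma}

\begin{proof}
If $m=1$, the sketch is empty and $\|\bA\|_{\op}\le\tr\bA$ suffices. Let
$m\ge2$, and write $q:=2m-2$ and $\bS:=\bA/\bO$. Fix $\varepsilon>0$ and put
$\varphi(z):=\varepsilon^{-q/2}\exp(-\|z\|^2/(2\varepsilon))$ for
$z\in\mathbb R^q$. Integrating coordinatewise in an eigenbasis of $\mathbf C$
gives
\begin{equation}\label{eq:laplace}
\E[\varphi(z)]=\det(\varepsilon\bI_q+\mathbf C)^{-1/2}
\qquad\text{for }z\sim\mathcal N(0,\mathbf C).
\end{equation}
Let $y\sim\mathcal N(0,\bA)$ be independent of $\bO$. We estimate
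\[
J:=\E\big[\|y\|^{2m}\varphi(\bO^\top y)\big]
\]
by integrating in the two possible orders; the integrand is nonnegative.

First fix $y$. Then $\bO^\top y\sim\mathcal N(0,\|y\|^2\bI_q)$,
so~\eqref{eq:laplace} yields
\begin{equation}\label{eq:upper}
J=\E\bigg[\frac{\|y\|^{2m}}{(\varepsilon+\|y\|^2)^{m-1}}\bigg]
\le\E\big[\|y\|^2\big]=\tr\bA .
\end{equation}

Next fix $\bO$. Let $a$ be a leading eigenvector of $\bS$, scaled so that
$\|a\|^2=\|\bS\|_{\op}$ (take $a=0$ if $\bS=0$).
Proposition~\ref{prop:basic}(ii) gives $aa^\top\preceq\bS\preceq\bA$ and
$\bS\bO=0$. As $a\in\range(\bS)$, it follows that $\bO^\top a=0$. Thus $y$ has
the law of $\gamma a+w$, where $\gamma\sim\mathcal N(0,1)$ and
$w\sim\mathcal N(0,\bA-aa^\top)$ are independent, and
\[
\bO^\top(\gamma a+w)=\bO^\top w\sim\mathcal N(0,\bO^\top\bA\bO)
\]
does not involve $\gamma$. Put $\mu:=\E[\gamma^{2m}]=1\cdot3\cdots(2m-1)$. For
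every fixed $w$, the symmetry of $\gamma$ and the convexity of $\|\cdot\|^{2m}$
imply
\[
\E_\gamma\big[\|\gamma a+w\|^{2m}\big]
=\tfrac12\,\E_\gamma\big[\|\gamma a+w\|^{2m}+\|\gamma a-w\|^{2m}\big]
\ge\E_\gamma\big[\|\gamma a\|^{2m}\big]=\mu\,\|\bS\|_{\op}^m .
\]
Multiply by $\varphi(\bO^\top w)$, average over $w$ using~\eqref{eq:laplace},
and then average over $\bO$. This gives
\begin{equation}\label{eq:lower}
J\ge\mu\,\E\bigg[\frac{\|\bS\|_{\op}^m}
{\det(\varepsilon\bI_q+\bO^\top\bA\bO)^{1/2}}\bigg]
\ge\mu\,\E\bigg[\frac{\|\bS\|_{\op}^m}{D^{m-1}}\bigg],
\qquad D:=\varepsilon+\frac{\tr(\bO^\top\bA\bO)}{q},
\end{equation}
where the second step is the arithmetic--geometric mean inequality for the
eigenvalues.

Since $\E[D]=\varepsilon+\tr\bA$, H\"older's inequality together
with~\eqref{eq:upper} and~\eqref{eq:lower} shows that
\[
\big(\E[\|\bS\|_{\op}]\big)^m
\le\E\bigg[\frac{\|\bS\|_{\op}^m}{D^{m-1}}\bigg]\big(\E[D]\big)^{m-1}
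\le\frac{(\varepsilon+\tr\bA)^m}{\mu}.
\]
Letting $\varepsilon\to0$, we obtain $\E[\|\bS\|_{\op}]\le\mu^{-1/m}\tr\bA$.
Finally, concavity of the logarithm on each interval $(2j-2,2j)$ gives
\[
\log\mu=\sum_{j=1}^m\log(2j-1)\ge\frac12\int_0^{2m}\log t\,\mathrm dt
=m\log\frac{2m}{\e}. \qedhere
\]
\end{proof}

\begin{remark}\label{rem:geometry}
The number $\|\bA/\bO\|_{\op}$ is the squared radius of the section of the
ellipsoid $\{\bA^{1/2}u:\|u\|\le1\}$ by $\ker\bO^\top$. Lemma~\ref{lem:norm} is
therefore a mean-square version, for ellipsoids, of the low $M^*$-estimate of
Milman and of Pajor and Tomczak-Jaegermann~\cite{PT}; see also~\cite{HKNPU}.
That estimate is usually proved by concentration and covering arguments or by
Gaussian comparison. The principle that one long vector forces an integral over
a random section to be large is also familiar in convex geometry, from Szarek's
volume-ratio argument~\cite{Sza} and from the work of Klartag and
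Vershynin~\cite{KV}. None of these results is used here.
\end{remark}

It remains to share the columns of the sketch between the two lemmas.

\begin{proposition}\label{prop:gaussian}
Let $2\le p\le\ell\le d$ be integers, and let $\bO\in\mathbb R^{d\times\ell}$ be
standard Gaussian. Then
\[
\E\big[\|\bH/\bO\|_{\op}\big]\le\frac{4\e\,\ell}{p^2-1}\sum_{j>\ell-p}\lambda_j .
\]
\end{proposition}

\begin{proof}
Set $r:=\ell-p$, $m:=\lceil p/4\rceil$, and $s:=p+1-2m$. Since
$p/2\le2m\le(p+3)/2$, the integers $2m$ and $s$ lie within distance $1$ of their
mean $(p+1)/2$. Hence both are positive, and
\[
2ms\ge\frac{(p+1)^2}{4}-1\ge\frac{p^2-1}{4}.
\]
As $(r+s+1)+(2m-2)=\ell$, we may split $\bO=[\bO_1\ \bO_2]$ into independent
blocks with $r+s+1$ and $2m-2$ columns. By Proposition~\ref{prop:basic}(iii),
$\bH/\bO=(\bH/\bO_1)/\bO_2$. Apply Lemma~\ref{lem:norm} to $\bA=\bH/\bO_1$
conditionally on $\bO_1$, and then Lemma~\ref{lem:trace}:
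\[
\E\big[\|\bH/\bO\|_{\op}\big]
\le\frac{\e}{2m}\,\E\big[\tr(\bH/\bO_1)\big]
\le\frac{\e\,(r+s)}{2ms}\sum_{j>r}\lambda_j
\le\frac{4\e\,\ell}{p^2-1}\sum_{j>r}\lambda_j . \qedhere
\]
\end{proof}

\paragraph{Haar--Grassmann sketching.}
Write the polar decomposition of $\mathcal F$ as
$\mathcal F=\mathcal U\mathcal R$, with radial factor
$\mathcal R=(\mathcal F^*\mathcal F)^{1/2}$ on $B$ and an isometry
$\mathcal U:B\to\Xi$. As in~\cite{Nie}, all laws and expectations are
conditional on $B$.

\begin{definition}[{\cite[Definition~2.6]{Nie}}]\label{def:haar}
The Haar--Grassmann sketching condition consists of three requirements:
\begin{enumerate}
\item[(i)] $\Xi$ is a Haar-uniform $\ell$-dimensional subspace of $\TxM$;
\item[(ii)] $\mathcal F$ has rank $\ell$ almost surely, and $\mathcal U$ is
independent of $\mathcal R$ and, given $\Xi$, uniformly distributed among the
isometries from $B$ to $\Xi$;
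\item[(iii)] $\E[\mathcal R^2]=d\,\mathrm{Id}_B$ and
$\E[\|\mathcal R^{-1}\|_{\op}^2]<\infty$.
\end{enumerate}
\end{definition}

The moments appearing in~\eqref{eq:target} are
\begin{equation}\label{eq:rho}
\rho_{\mathrm{HS}}:=\frac d\ell\,\E\big[\tr(\mathcal R^{-2})\big],
\qquad
\rho_{\op}:=d\,\E\big[\|\mathcal R^{-1}\|_{\op}^2\big],
\end{equation}
and they satisfy $0\le\rho_{\mathrm{HS}}\le\rho_{\op}<\infty$ under this
condition.

\begin{theorem}[Approximation error]\label{thm:main}
Let $\mathcal H_x$ be a self-adjoint PSD operator on $\TxM$, and let
$2\le\ell\le d$.
\begin{enumerate}
\item[\textup{(i)}] If $\Xi$ is Haar-uniform, then~\eqref{eq:main} holds,
whatever the bijection $\mathcal F:B\to\Xi$.
\item[\textup{(ii)}] If $\ell\ge4$ and the Haar--Grassmann sketching condition
is satisfied, then~\eqref{eq:target} holds for every $C_0\ge2\e$, in particular
for $C_0=3\e^2+1$.
\end{enumerate}
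\end{theorem}

\begin{proof}
(i) The range of a standard Gaussian matrix $\bO\in\mathbb R^{d\times\ell}$ has
dimension $\ell$ almost surely and an orthogonally invariant law, so it is
distributed as $\Xi$. By Proposition~\ref{prop:basic}(i), the error
$\mathcal H_x-\mathcal H_{x,B,\Xi}$ is then distributed as $\bH/\bO$, and
Proposition~\ref{prop:gaussian} applies.

(ii) The smallest eigenvalue of $\mathcal R^2$ is at most
$\tr(\mathcal R^2)/\ell$. Jensen's inequality and
Definition~\ref{def:haar}(iii) therefore give
\[
\rho_{\op}\ge\E\bigg[\frac{d\,\ell}{\tr(\mathcal R^2)}\bigg]
\ge\frac{d\,\ell}{\E[\tr(\mathcal R^2)]}=1 .
\]
Thus $2C_0\rho_{\op}\ge4\e$. For each $p$, the second term in~\eqref{eq:target}
is at least the corresponding expression in~\eqref{eq:main}, and the first term
is nonnegative.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}
The operator-norm error bound for the Riemannian Nystr\"om approximation is the
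product of two elementary estimates, joined by the rule
$(\mathcal A/\Xi_1)/\Xi_2=\mathcal A/(\Xi_1+\Xi_2)$. No estimate for the extreme
singular values of a Gaussian matrix is needed, and~\eqref{eq:main} uses only
the first of the three Haar--Grassmann requirements.

The constant in Lemma~\ref{lem:norm} is within a factor $\e$ of the best
possible. Indeed, if $\bA$ is an orthogonal projection of rank $2m-1$, then
$2m-2$ sketching vectors always leave a residual of norm $1$. We do not know
whether $\e/(2m)$ can be replaced by $1/(2m-1)$ for every $\bA$.

\end{document}
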